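# A Short Convergence Proof for Hierarchical Federated Learning with Partial Worker Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical federated learning (HFL) places a layer of cluster servers between the workers and the master. Jiang and Zhu [2024] stated non-convex convergence bounds for HFL under full and partial worker participation. Their analysis couples two drift recursions and then treats each sampling strategy separately. We replace it with one variance computation, one drift inequality and one descent step, which cover all participation modes at once. This proves their full-participation theorem with an absolute constant and one fewer learning-rate condition. Their partial-participation theorem is false as printed, even when the cluster and master learning rates equal one. We prove it with one additional term, whose order is attained by our counterexample. We also prove it without that term under an explicit condition. Their convergence rates are unchanged.

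## 1 INTRODUCTION

In federated learning (FL) [McMahan et al., 2017], $m$ workers with private losses $F_j$ cooperate to solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1m\sum_{j=1}^m F_j(\mathbf x).\tag{1}$$

In hierarchical FL (HFL), the workers communicate frequently with a nearby cluster server, and the clusters communicate occasionally with a master. Jiang and Zhu [2024] analyze an HFL algorithm with a learning rate at each of these three levels. Their Theorem 1 treats full worker participation (FWP). Their Theorem 2 treats partial worker participation (PWP), in which each cluster resamples its workers in every cluster round.

Two dependencies make that analysis long. First, the worker-to-cluster drift and the cluster-to-master drift are each bounded in terms of the other. Second, sampling errors are measured along the local trajectories, which themselves depend on earlier samples.

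Both dependencies disappear when everything is measured from the current master model. The sampling errors of different cluster rounds are then independent. Each cluster needs only one drift quantity $D$, and it satisfies an inequality $D\le R+D/5$ with $R$ explicit. Table 1 compares the two arguments.

**Table 1:** Components of the two proofs.

| | Jiang and Zhu [2024] | This paper |
|---|---|---|
| Drift | Two unrolled recursions and an elimination step (Lemmas 3–5) | One triangle inequality |
| Worker sampling | Cross-term expansion (Lemma 6), then a further self-bounding step per strategy | Variance of a sample mean |
| Descent | Assembled separately for FWP and each strategy | Done once |

Our contributions are the following.

1. We give a single short, self-contained proof for FWP and both sampling strategies. It does not need the fourth learning-rate condition of the original theorems.
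2. We show that the printed PWP bound fails for every absolute constant, and we identify the missing term.
3. We give a condition under which the printed PWP bound holds, and we recover the original convergence rates.

## 2 RELATED WORKS

For standard FL, Reddi et al. [2021] and Yang et al. [2021] control local drift by unrolling a recursion, and Jiang and Zhu [2024] extend that approach. Our starting point is instead the FedAvg analysis of Karimireddy et al. [2020], which evaluates the sampling variance at the server model and treats drift as a perturbation. Absorbing a small multiple of the drift into the left-hand side is also a standard device. A common root-mean-square bound for all local iterates appears, for example, in Tovmasyan et al. [2026, Lemma 7]. What we add is that these ideas handle both levels of the hierarchy in one step.

For HFL, early analyses include Liu et al. [2020] and Wang et al. [2022]. The latter introduced the two-level description of heterogeneity used below. Fang et al. [2024] study gradient correction, and Zhou et al. [2026] compare star and ring topologies under full and partial participation. We know of no other proof of the bounds of Jiang and Zhu [2024].

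For PWP, the closest other analysis is that of Wang and Ji [2022]. Their amplified FedAvg corresponds to HFL with one cluster. They allow more general participation patterns, and their proof uses two nested recurrences. Wang et al. [2026] analyze single-level FedAvg under a weaker noise assumption by assigning virtual trajectories to unsampled workers. Neither device is needed here.

Our counterexample uses the piecewise quadratic of Woodworth et al. [2020] and the iterate bias quantified by Glasgow et al. [2022], with worker sampling as the source of noise.

## 3 HFL SETUP

The workers form $M$ clusters $\mathcal V_1,\dots,\mathcal V_M$ of sizes $m_i$. Write $p_i=m_i/m$ and $f_i=\frac1{m_i}\sum_{j\in\mathcal V_i}F_j$, so that $f=\sum_i p_if_i$. In one master round, cluster $i$ performs $\omega_i$ cluster rounds of $I_i$ local steps each, where $\omega_iI_i=G$.

**Algorithm 1** (HFL with three-sided learning rates [Jiang and Zhu, 2024]). Given $\bar{\mathbf x}^0$ and $\eta,\eta_c,\eta_g>0$, repeat for $t=0,\dots,T-1$:

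1. Each cluster sets $\bar{\mathbf x}_i^{t,0}=\bar{\mathbf x}^t$.
2. For $\tau=0,\dots,\omega_i-1$, cluster $i$ draws $n_i$ workers. Each of them starts at $\bar{\mathbf x}_i^{t,\tau}$ and takes $I_i$ stochastic gradient steps of size $\eta$. With $\bar{\mathbf g}_i^{t,\tau}$ the mean of these $n_iI_i$ stochastic gradients, the cluster sets
$$\bar{\mathbf x}_i^{t,\tau+1}=\bar{\mathbf x}_i^{t,\tau}-\eta_c\eta I_i\,\bar{\mathbf g}_i^{t,\tau}.$$
3. The master sets $\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\eta_g\sum_ip_i(\bar{\mathbf x}^t-\bar{\mathbf x}_i^{t,\omega_i})$.

Each worker sample is uniform and independent of all earlier draws. It is taken with replacement (Strategy 1) or without replacement (Strategy 2). As in the original analysis, a worker drawn twice makes two runs with independent data. Set

$$\alpha_i=1\ \ \text{(Strategy 1)},\qquad \alpha_i=\frac{m_i-n_i}{m_i-1}\ \ \text{(Strategy 2)},$$

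where $0/0$ is read as $0$. FWP is Strategy 2 with $n_i=m_i$, so it has $\alpha_i=0$.

## 4 CONVERGENCE ANALYSIS

Let $f_0=f(\bar{\mathbf x}^0)$ and $f_*=\inf f>-\infty$. The assumptions are those of Jiang and Zhu [2024].

**Assumption 1** (Smoothness). Every $\nabla F_j$ is $L$-Lipschitz.

**Assumption 2** (Unbiasedness). Given all earlier draws, a stochastic gradient computed by worker $j$ at $\mathbf y$ has mean $\nabla F_j(\mathbf y)$.

**Assumption 3** (Variance). Its conditional mean squared distance from $\nabla F_j(\mathbf y)$ is at most $\sigma^2$.

**Assumption 4** (Divergences). At every point, $\|\nabla f_i-\nabla f\|\le\epsilon$ for all $i$, and $\|\nabla F_j-\nabla f_i\|\le\epsilon_i$ for all $j\in\mathcal V_i$.

We use only the first three of their learning-rate conditions:

$$b_i:=\eta I_iL\le\tfrac1{10},\qquad a:=\eta_c\eta GL\le\tfrac1{10},\qquad \lambda:=\eta_g\eta_c\eta GL\le1.\tag{2}$$

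In this notation their error terms, with unchanged coefficients, are

$$\begin{aligned}
\Phi_1&=\frac{9a^2M\sigma^2}{mG}+40a^2\epsilon^2+\sum_ip_ib_i^2\Big(\frac{8\sigma^2}{I_i}+100\epsilon^2+75\epsilon_i^2\Big),\\
\Phi_2&=\frac\lambda2\sum_i\frac{p_i^2\sigma^2}{n_iG},\\
\Phi_3&=\lambda\sum_i\frac{p_i^2\alpha_i}{n_iG}\Big(\frac34\sigma^2+\frac{15}2I_i\epsilon_i^2+10I_i\epsilon^2\Big).
\end{aligned}$$

Their statements contain an unspecified constant $c$. In ours, $c$ may be any number in $(0,c_*]$, where

$$c_*=\frac{3-\lambda}5-\frac{25}2q,\qquad q=a^2+\sum_ip_ib_i^2.\tag{3}$$

Eq. 2 gives $c_*\ge\frac25-\frac14$, so the absolute constant $c=\frac3{20}$ is always allowed.

### 4.1 HFL WITH FWP

**Theorem 1.** *Suppose that Assumptions 1–4 and Eq. 2 hold. With FWP,*

$$\min_{t\in[T]}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{f_0-f_*}{c\,\eta_g\eta_c\eta GT}+\frac1c(\Phi_1+\Phi_2).$$

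*Proof.* See Appendix C. The main observation is that $L$ times a worker's displacement from the master model is a combination of stochastic gradients of total weight at most $a+b_i\le\frac15$. The largest drift therefore feeds back into itself with coefficient at most $\frac15$. ∎

**Remark 1.** The appendix of Jiang and Zhu [2024] chooses $c$ below $c_0=\frac12-40a^2-100\sum_ip_ib_i^2$, which their hypotheses allow to be arbitrarily close to zero. We have $c_*\ge c_0$ when $\lambda\le\frac12$. For $\frac12<\lambda\le1$ we guarantee $c_*\ge\max\{\frac45c_0,\frac3{20}\}$, but not $c_*\ge c_0$. The factor $\frac45$ pays for the correlation between gradient noise and later iterates, which their Eqs. 25 and 32 omit.

### 4.2 HFL WITH PWP

Worker sampling also makes each cluster drift within a master round. This contributes the term

$$\Phi_4=\frac{25}8a^2\sum_i\frac{p_i\alpha_i}{n_iG}\big(\sigma^2+I_i\epsilon_i^2\big).$$

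**Theorem 2.** *Suppose that Assumptions 1–4 and Eq. 2 hold. With either sampling strategy,*

$$\min_{t\in[T]}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{f_0-f_*}{c\,\eta_g\eta_c\eta GT}+\frac1c(\Phi_1+\Phi_2+\Phi_3+\Phi_4).\tag{4}$$

*The term $\Phi_4$ can be deleted, which gives the bound printed by Jiang and Zhu [2024], if each cluster $i$ satisfies*

$$\alpha_i\eta_c^2\omega_i\le n_i\qquad\text{or}\qquad 5a\le\eta_gp_i.\tag{5}$$

*Proof.* See Appendix C, where both theorems are proved together. The sampling strategy enters only through the factor $\alpha_i$ in the variance of a sample mean. ∎

**Corollary 1.** *Let $\kappa=\min_in_i/m_i$ and $I_{\max}=\max_iI_i$. Take $\eta=1/(GL\sqrt T)$, $\eta_c=\Theta(1)$ and $\eta_g=\sqrt{Gm\kappa}$. Once $T$ is large enough for Eq. 2 to hold, the convergence rate is*

$$\mathcal O\Big(\frac1{\sqrt{mGT}}+\frac1T\Big)\ \text{ with FWP},\qquad \mathcal O\Big(\frac{I_{\max}}{\sqrt{m\kappa GT}}+\frac1T\Big)\ \text{ with PWP}.$$

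*Proof.* Substitute $\lambda=\eta_c\sqrt{Gm\kappa/T}$, and use $\sum_ip_i^2/n_i\le1/(m\kappa)$ and $\Phi_1+\Phi_4=\mathcal O(1/T)$. ∎

**Remark 2.** These are the rates of Corollaries 1–3 of Jiang and Zhu [2024], the third being the case $n_i/m_i=\kappa$ and $I_i=I$ for all $i$. For large $T$ these learning rates also satisfy Eq. 5 and $\lambda\le\frac12$. The printed bounds then hold even with the constant chosen in their appendix.

### 4.3 NECESSITY OF THE ADDITIONAL TERM

**Proposition 1.** *Fix an even $G\ge6$, and let $\eta_c=\eta_g=L=1$ and $\eta=1/(10G)$. There are instances, one for each $T\ge2$ and all with the same $f$ and $\bar{\mathbf x}^0$, that satisfy every hypothesis of Theorem 2 of Jiang and Zhu [2024] and for which*

$$\liminf_{T\to\infty}\ \min_{0\le t\le T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\ge\frac{G\eta^2}{5000},$$

*while $\Phi_1+\Phi_2+\Phi_3\to75\eta^2$ and $\Phi_4=\frac{25}8G\eta^2$.*

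*Proof.* See Appendix D. Averaging over many clusters removes the variance caused by sampling, but it leaves the bias that sampling creates inside each cluster. ∎

**Remark 3.** The printed bound would force $G/5000\le75/c$, which fails for any fixed $c>0$ once $G$ is large. The term is lost just after Eq. 31 of the original proof, where an estimate derived from the FWP drift bounds is reused under PWP.

## 5 DISCUSSION

**Cluster-master divergence:** Appendix C proves a sharper bound, Eq. 10, whose sampling terms do not involve $\epsilon$. Workers are sampled within clusters, so differences between clusters do not enter the sampling variance.

**Weakening effect:** In the sampling term that is linear in $\eta$, the divergence $\epsilon_i^2$ is multiplied by $I_i$ rather than $G$, as Jiang and Zhu [2024] emphasize. However, $\Phi_4$ contains $\eta_c^2\eta^2L^2GI_i\alpha_i\epsilon_i^2/n_i$. Under PWP, the master period therefore does amplify the worker-cluster divergence at second order.

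## 6 CONCLUSION

Measuring both sampling error and drift from the master model reduces the analysis of HFL to that of one perturbed stochastic gradient step. The resulting proof establishes the FWP theorem of Jiang and Zhu [2024], repairs their PWP theorem, and preserves their rates.

## References

W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton. Hierarchical federated learning with multi-timescale gradient correction. In *NeurIPS*, 2024.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

X. Jiang and H. Zhu. On the convergence of hierarchical federated learning with partial worker participation. In *UAI*, PMLR 244:1797–1824, 2024.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

L. Liu, J. Zhang, S. H. Song, and K. B. Letaief. Client-edge-cloud hierarchical federated learning. In *IEEE ICC*, 2020.

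B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

S. Reddi et al. Adaptive federated optimization. In *ICLR*, 2021.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

J. Wang, S. Wang, R.-R. Chen, and M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. In *AAAI*, 2022.

S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. In *NeurIPS*, 2022.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

B. Woodworth et al. Is local SGD better than minibatch SGD? In *ICML*, 2020.

H. Yang, M. Fang, and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. In *ICLR*, 2021.

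Z. Zhou, Y. Li, and X. Lyu. Unified analyses for hierarchical federated learning: Topology selection under data heterogeneity. In *ICLR*, 2026.

## A NOTATION TABLE

**Table 2:** Notation for a fixed master round $t$.

| Symbol | Meaning |
|---|---|
| $\mathbf x$ | the master model $\bar{\mathbf x}^t$ |
| $\mathbb E_t$ | expectation given everything before master round $t$ |
| $\lVert X\rVert_t=(\mathbb E_t\lVert X\rVert^2)^{1/2}$ | root-mean-square norm; orthogonality refers to its inner product |
| $v_i=(\sigma^2+\alpha_iI_i\epsilon_i^2)/(n_iG)$ | noise level of cluster $i$ over a master round |
| $w_i=\sigma^2/I_i+\epsilon_i^2$ | noise level of one worker over a cluster round |

## B PRELIMINARY OF PROOF

All iterates are square integrable, by induction from Assumptions 1 and 3.

Fix a master round $t$ and a cluster $i$, and omit these indices where no confusion arises. Let $j$ be the $k$-th worker drawn in cluster round $\tau$. At its local step $h$, it computes a stochastic gradient $\mathbf g=\mathbf g_{\tau,k,h}$ at a point $\mathbf y=\mathbf y_{\tau,k,h}$. Write

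$$\mathbf g=\nabla f_i(\mathbf x)+\underbrace{\nabla F_j(\mathbf x)-\nabla f_i(\mathbf x)}_{\mathbf s}+\underbrace{\mathbf g-\nabla F_j(\mathbf y)}_{\boldsymbol\zeta}+\underbrace{\nabla F_j(\mathbf y)-\nabla F_j(\mathbf x)}_{\mathbf e}.\tag{6}$$

We call $\mathbf z=\mathbf s+\boldsymbol\zeta$ the noise and $\mathbf e$ the drift error. A bar denotes the mean over the $n_iI_i$ steps of a cluster round.

**Lemma 1** (Noise). *The noises have mean zero, and noises belonging to different pairs $(i,\tau)$ are orthogonal. Moreover, for $h\le I_i$,*

$$\|\bar{\mathbf z}_\tau\|_t^2\le\omega_iv_i,\qquad\Big\|\frac1{I_i}\sum_{l<h}\mathbf z_{\tau,k,l}\Big\|_t^2\le w_i.$$

*Proof.* Reveal the draws one cluster round at a time, starting each round with its worker sample. Each $\boldsymbol\zeta$ has mean zero given all earlier draws. Each $\mathbf s$ has mean zero and depends only on the worker sample of its own round. Hence each $\mathbf z$ has mean zero given the earlier rounds, which proves the first sentence. It also follows that the $\boldsymbol\zeta$'s of a round are orthogonal to one another and to that round's vectors $\mathbf s_1,\dots,\mathbf s_{n_i}$.

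Since $\|\mathbf s_k\|_t\le\epsilon_i$ and $\|\boldsymbol\zeta\|_t\le\sigma$, the second quantity is at most $(h^2\epsilon_i^2+h\sigma^2)/I_i^2\le w_i$.

For $k\ne k'$, the inner product $\mathbb E_t\langle\mathbf s_k,\mathbf s_{k'}\rangle$ vanishes under Strategy 1. Under Strategy 2 it equals $-\|\mathbf s_1\|_t^2/(m_i-1)$, because the $m_i$ possible values of $\mathbf s$ sum to zero. In both cases $\|\frac1{n_i}\sum_k\mathbf s_k\|_t^2=\alpha_i\|\mathbf s_1\|_t^2/n_i$. Therefore

$$\|\bar{\mathbf z}_\tau\|_t^2\le\frac{\alpha_i\epsilon_i^2}{n_i}+\frac{\sigma^2}{n_iI_i}=\omega_iv_i.\qquad∎$$

## C PROOF OF THEOREMS 1 AND 2

### C.1 BOUNDING THE DRIFT

**Lemma 2** (Drift). *The quantity $D_i=\max_{\tau,k,h}\|\mathbf e_{\tau,k,h}\|_t$ satisfies $D_i\le\frac54R_i$, where*

$$R_i^2=(a+b_i)^2\|\nabla f_i(\mathbf x)\|^2+a^2v_i+b_i^2w_i.$$

*Proof.* By Algorithm 1,

$$L(\mathbf x-\mathbf y_{\tau,k,h})=\frac a{\omega_i}\sum_{r<\tau}\bar{\mathbf g}_r+\frac{b_i}{I_i}\sum_{l<h}\mathbf g_{\tau,k,l}.\tag{7}$$

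The weights on the right are deterministic and nonnegative, and they sum to at most $a+b_i\le\frac15$. Substitute Eq. 6. By the triangle inequality, the drift errors contribute a vector of root-mean-square norm at most $D_i/5$.

The remainder has three orthogonal parts: a multiple of $\nabla f_i(\mathbf x)$, the noise of the rounds before $\tau$, and the noise of round $\tau$. By Lemma 1, their squared norms are at most the three terms of $R_i^2$.

Assumption 1 gives $\|\mathbf e\|\le L\|\mathbf x-\mathbf y\|$. Taking the maximum over all steps yields $D_i\le R_i+D_i/5$. ∎

### C.2 BOUNDING THE DESCENT

Average Eq. 6 over the steps of each cluster, and then over the clusters with weights $p_i$. The master update becomes

$$\bar{\mathbf x}^{t+1}=\mathbf x-\frac\lambda L\big(\nabla f(\mathbf x)+\mathbf Z+\mathbf B\big),$$

where $\mathbf Z$ is the averaged noise and $\mathbf B$ is the averaged drift error. Lemmas 1 and 2 give $\mathbb E_t\mathbf Z=0$ and

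$$\begin{aligned}
\|\mathbf Z\|_t^2&\le\sum_ip_i^2v_i,\\
\|\mathbf B\|_t^2&\le\sum_ip_iD_i^2\le\frac{25}4q\big(\|\nabla f(\mathbf x)\|^2+\epsilon^2\big)+\frac{25}{16}\sum_ip_i(a^2v_i+b_i^2w_i).
\end{aligned}\tag{8}$$

The second line uses Jensen's inequality, $(a+b_i)^2\le2a^2+2b_i^2$, and $\|\nabla f_i\|^2\le2\|\nabla f\|^2+2\epsilon^2$.

Write $\nabla f=\nabla f(\mathbf x)$. By smoothness,

$$\begin{aligned}
\frac L\lambda\big(\mathbb E_tf(\bar{\mathbf x}^{t+1})-f(\mathbf x)\big)
&\le-\mathbb E_t\langle\nabla f,\nabla f+\mathbf Z+\mathbf B\rangle+\frac\lambda2\|\nabla f+\mathbf Z+\mathbf B\|_t^2\\
&=-\Big(1-\frac\lambda2\Big)\|\nabla f\|^2-(1-\lambda)\mathbb E_t\langle\nabla f,\mathbf B\rangle+\frac\lambda2\|\mathbf Z+\mathbf B\|_t^2\\
&\overset{(a)}\le\frac54\Big(-\frac{3-\lambda}5\|\nabla f\|^2+\frac\lambda2\|\mathbf Z\|_t^2+2\|\mathbf B\|_t^2\Big)\\
&\overset{(b)}\le\frac54\big(-c_*\|\nabla f\|^2+\Psi\big).
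\end{aligned}\tag{9}$$

Step (a) uses $\lambda\le1$ together with Young's inequality in the forms $-\langle\nabla f,\mathbf B\rangle\le\frac14\|\nabla f\|^2+\|\mathbf B\|^2$ and $\|\mathbf Z+\mathbf B\|^2\le\frac54\|\mathbf Z\|^2+5\|\mathbf B\|^2$. Step (b) is Eq. 8, with

$$\Psi=\frac\lambda2\sum_ip_i^2v_i+\frac{25}2q\epsilon^2+\frac{25}8\sum_ip_i(a^2v_i+b_i^2w_i).$$

Take expectations in Eq. 9 and sum over $t<T$. For the last iterate, use the consequence $f-f_*\ge\|\nabla f\|^2/(2L)$ of smoothness, and note that $\frac54\lambda c_*\le\frac14\lambda(3-\lambda)\le\frac12$. This gives

$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{4(f_0-f_*)}{5c_*\eta_g\eta_c\eta GT}+\frac\Psi{c_*}.\tag{10}$$

The left-hand side is at least the minimum over $t\in[T]$.

### C.3 COMPARING COEFFICIENTS

Put $u_i=\alpha_i(\sigma^2+I_i\epsilon_i^2)/(n_iG)$. The first term of $\Psi$ is at most $\Phi_2+\Phi_3-\frac34\lambda\sum_ip_i^2u_i$, because $\frac12+\frac34\le\frac{15}2$.

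Since $\alpha_i\ge1-n_i/m_i$, we have $v_i\le\sigma^2/(m_iG)+u_i$. Using also $\sum_ip_i/m_i=M/m$ and $\frac{25}4\le8$, the other terms of $\Psi$ total at most $\Phi_1+\frac{25}8\sum_ip_i(a^2u_i-b_i^2w_i)$. Hence

$$\Psi\le\Phi_1+\Phi_2+\Phi_3+\sum_ip_i\Big[\frac{25}8a^2u_i-\frac{25}8b_i^2w_i-\frac34\lambda p_iu_i\Big].$$

The last sum is at most $\Phi_4$, which proves Eq. 4. With FWP we have $\Phi_3=\Phi_4=0$, which proves Theorem 1.

Finally, $a^2u_i=(\alpha_i\eta_c^2\omega_i/n_i)\,b_i^2w_i$ and $\lambda=\eta_ga$. Either alternative in Eq. 5 therefore makes the $i$-th bracket nonpositive. This completes the proof of Theorem 2. ∎

## D PROOF OF PROPOSITION 1

This appendix is not used in the proofs of the theorems.

**The instance.** Let $d=1$, and let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$. Thus $f'(x)=\frac34x+\frac14|x|$. Take $M=T^2$ clusters, each consisting of two workers with losses $f(x)\pm x$ and exact gradients. Let $n_i=I_i=1$.

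The two sampling strategies coincide, and $\sigma=\epsilon=0$ and $\epsilon_i=\alpha_i=1$. Eq. 2 holds with $a=\lambda=\frac1{10}$. The fourth condition of Jiang and Zhu [2024] also holds:

$$40a^2+100\sum_ip_ib_i^2+10\lambda\sum_i\frac{p_i^2\alpha_iI_i}{n_iG}=\frac25+\frac1{G^2}+\frac1{GM}<\frac12.$$

Substitution gives $\Phi_1=75\eta^2$, $\Phi_2=0$, $\Phi_3=15\eta/(2M)$ and $\Phi_4=\frac{25}8G\eta^2$.

**The starting point.** From $y_0=x$, a cluster follows $y_{\tau+1}=y_\tau-\eta(f'(y_\tau)+s_\tau)$, where the $s_\tau$ are independent uniform signs. Define

$$H(x)=\frac1G\sum_{\tau<G}\mathbb Ef'(y_\tau),\qquad P(x)=\mathbb Ey_G=x-\frac{H(x)}{10}.$$

The map $y\mapsto y-\eta f'(y)$ is a contraction. Hence $H$ is $1$-Lipschitz and $P$ is a contraction. Let $\bar x^0$ be the fixed point of $P$. Then $H(\bar x^0)=0$, so

$$|f'(\bar x^0)|\ge\tfrac12|\bar x^0|\ge\tfrac12H(0).$$

**The bias.** Start from $y_0=0$, and put

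$$S_\tau=\sum_{r<\tau}s_r,\qquad A=\frac1G\sum_{\tau<G}\mathbb E|y_\tau|,\qquad W=\frac\eta G\sum_{\tau<G}\mathbb E|S_\tau|.$$

Since $|f'(y)|\le|y|$, we have $\mathbb E|y_\tau+\eta S_\tau|\le A/10$. Thus $A\le W+A/10$, that is, $A/10\le W/9$. By symmetry, $\mathbb Ef'(-\eta S_\tau)=\frac\eta4\mathbb E|S_\tau|$. Since $f'$ is $1$-Lipschitz,

$$H(0)\ge\frac W4-\frac W9=\frac{5W}{36}.$$

Hölder's inequality, with $\mathbb ES_\tau^2=\tau$ and $\mathbb ES_\tau^4\le3\tau^2$, gives $\mathbb E|S_\tau|\ge\sqrt{\tau/3}$. Keeping only the terms with $\tau\ge G/2$, we get $W\ge\frac\eta2\sqrt{G/6}$. Consequently $f'(\bar x^0)^2\ge G\eta^2/5000$.

**The master iterates.** Given $\bar x^t$, the next iterate is the mean of $M$ independent copies of $y_G$ started at $\bar x^t$. Any two sign sequences give endpoints at most $2\eta G\le1$ apart, so this mean has variance at most $1/M$. Since $P$ is a contraction fixing $\bar x^0$,

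$$\mathbb E(\bar x^{t+1}-\bar x^0)^2\le\mathbb E(\bar x^t-\bar x^0)^2+\frac1M.$$

Thus $\mathbb E(\bar x^t-\bar x^0)^2\le1/T$ for every $t\le T$, and

$$\big(\mathbb Ef'(\bar x^t)^2\big)^{1/2}\ge|f'(\bar x^0)|-T^{-1/2}.$$

Letting $T\to\infty$ proves the proposition. ∎
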